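# Exact tests for linear relationships between non constant variances

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask when a linear relationship between time-varying variances can be tested exactly, that is, with a null rejection probability equal to the nominal level whatever the paths of the variances and correlations. For Gaussian innovations and the relation $\sigma_2^2=a\sigma_1^2+b$, this is possible if and only if $a\ge0$. More generally, let the covariance matrix stay fixed over blocks of $m$ dates. The relation $\operatorname{tr}(C\Sigma)=b$ has a non trivial exact test if and only if $m\ge\min\{3,\max(n_+,n_-)\}$, where $n_\pm$ count the positive and negative eigenvalues of $C$. Three dates therefore suffice in any dimension. When exact tests exist, one of them is asymptotically equivalent to the wild bootstrap CUSUM test, even with non Gaussian VAR residuals. For a relation with unknown coefficients between $d$ variances, the threshold is $\min(d,3)$.

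*Keywords:* Common variance patterns; similar tests; bounded completeness; CUSUM tests; incidental parameters.

*JEL codes:* C12; C32.

## 1 Introduction

Changes in unconditional variance affect most macroeconomic series (Sensier and van Dijk (2004)), and it is natural to look for patterns shared by several variables. For conditional variances this is the common features problem of Engle and Kozicki (1993) and Dovonon and Renault (2013). For unconditional variances, Hirukawa and Raïssi (2020) considered the hypothesis

$$\sigma_2^2(r)=a\sigma_1^2(r)+b\quad\text{for all }r\in(0,1],\tag{1}$$

where $a,b$ are given and $\sigma_i^2(t/T)$ is the variance of the innovation $\Upsilon_{it}$ of a vector autoregressive (VAR) model. Their test compares a cumulative sum (CUSUM) of $\zeta_t=\Upsilon_{2t}^2-a\Upsilon_{1t}^2-b$ with wild bootstrap critical values, and is justified asymptotically. Following Davidson and Flachaire (2008), they remark that the Rademacher bootstrap is exact if the $\zeta_t$ are observed and symmetric. For Gaussian innovations this symmetry holds only when $b=0$.

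In this paper we ask which linear relationships admit an exact test of any kind. Every date brings new nuisance parameters, including a correlation, so the answer is not obvious. For (1) it depends on the sign of the slope. If $a<0$, every exact test has power equal to its level against all alternatives. If $a\ge0$, there is an exact test that asymptotically takes the same decisions as the bootstrap test. We obtain this from a classification of all systems of linear restrictions on a covariance matrix of any dimension $d$. Each system requires one, two or three dates with a common covariance matrix, and the number is read from the signs of eigenvalues.

The classical exact test for proportional variances is due to Pitman (1939) and Morgan (1939). The closest general result we know is the method of Wijsman (1958), developed by Linnik (1968), for polynomial hypotheses in exponential families. It needs a sufficient statistic with a density, so in our problem it requires $m\ge d$ observations per covariance matrix. We replace $d$ by a threshold that never exceeds three, and show that this threshold is necessary. The necessity proof uses Fourier analysis. The difference between two and three dates is analogous to that between the circle, which is a set of spectral synthesis (Herz (1958)), and the sphere, which is not (Schwartz (1948)).

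Our exact CUSUM test is a martingale that tracks the probability of a final rejection. This idea is borrowed from pathwise hedging (Föllmer (1981), Bick and Willinger (1994), Shafer and Vovk (2001)). Koning and van Meer (2025) use such martingales to make a valid test sequential. Here the purpose is to make an asymptotic test exact.

Section 2 gives the framework and the three main results. Section 3 applies them to specific relationships. Section 4 contains the proofs.

## 2 Exact tests for linear relations between non constant variance structures

Consider the VAR process of dimension $d\ge2$, with fixed initial values,

$$X_t=\mu_0+\sum_{i=1}^pA_{0i}Z_{t-i}+\Upsilon_t,\qquad Z_t=X_t-\mu_0,\qquad t=1,\dots,T.$$

The sample is divided into $n$ blocks of $m$ consecutive dates, with $T=nm$ and $m$ fixed. We write $Y_j$ for the $d\times m$ matrix of the innovations in block $j$, and $|\cdot|$ for the Euclidean norm. Asymptotic statements use A0 and A1 below, which are essentially the conditions of Hirukawa and Raïssi (2020). Finite sample statements use only A2.

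**Assumption A0: Conditional mean.** The VAR is stable, and the residuals $\hat\Upsilon_t$ are computed from $\sqrt T$-consistent estimators of $\mu_0$ and the $A_{0i}$.

**Assumption A1: Time-varying covariance.** We have $\Upsilon_t=G(r_t)\epsilon_t$, with deterministic $r_t\in(0,1]$ and $|r_t-t/T|\le m/T$. The matrix function $G$ is invertible, bounded and Lipschitz on each of finitely many intervals partitioning $(0,1]$. The $\epsilon_t$ are iid with mean zero and identity covariance, and $E|\epsilon_t|^{4\nu}<\infty$ for some $\nu\in(1,3/2]$. We put $\Sigma(r)=G(r)G(r)'$.

**Assumption A2: Gaussian regimes.** The $\Upsilon_t$ are observed and independent, with law $\mathcal N(0,\Sigma_j)$ in block $j$. The positive definite matrices $\Sigma_1,\dots,\Sigma_n$ are unknown.

For $m=1$, A2 lets the covariance change at every date. Given symmetric matrices $C_i$, not all zero, suppose that

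$$\mathcal H=\{\Sigma\succ0:\operatorname{tr}(C_i\Sigma)=b_i,\ i=1,\dots,q\}$$

is non empty. The null hypothesis $H_0$ is that $\Sigma_j\in\mathcal H$ for all $j$.

A test is a statistic $\phi\in[0,1]$, the probability of rejecting. Fix $\alpha\in(0,1)$. The test is *exact* (or similar) if $E\phi=\alpha$ throughout $H_0$. It is *trivial* if $E\phi=\alpha$ for all $\Sigma_1,\dots,\Sigma_n$. Let $\mathcal C$ be the linear span of the $C_i$, and let $n_+(C)$ and $n_-(C)$ be the numbers of positive and negative eigenvalues of $C$. Define

$$\iota=\min_{C\in\mathcal C\setminus\{0\}}\max\{n_+(C),n_-(C)\},\qquad m^*=\min(\iota,3).$$

**Proposition 2.1.** *Under A2, for any $n\ge1$, a non trivial exact test of $H_0$ exists if and only if $m\ge m^*$. If $m<m^*$, every test with $E\phi=\alpha$ on a non empty relatively open subset of $\mathcal H^n$ is trivial.*

The negative part has three consequences.

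- By continuity of the power function an unbiased test is exact. Hence every non trivial level $\alpha$ test has power below $\alpha$ at some alternative.
- Smoothness does not help. The null paths in any $C^k$ neighbourhood of a constant null path already fill an open subset of $\mathcal H^n$.
- The conclusion persists when the VAR parameters are unknown, since it applies to each of their values.

We now describe the statistics behind the positive part. Take one relation $\operatorname{tr}(C\Sigma)=b$ and put $\zeta(y)=y'Cy-b$. Let $Y=(y_1,\dots,y_m)$ and $s>0$. If $\max\{n_+(C),n_-(C)\}\le m$, write $C=PP'-NN'$ with $d\times m$ matrices $P,N$, and set

$$g_s(Y)=\frac2s\left\{e^{-sb/2}\cos\big(\sqrt s\operatorname{tr}N'Y\big)-\cos\big(\sqrt s\operatorname{tr}P'Y\big)\right\}.\tag{2}$$

Otherwise, provided $m\ge3$, set

$$g_s(Y)=\zeta(y_3)\exp\{-s(|y_1|^2+|y_2|^2)\}.\tag{3}$$

With $dO$ the Haar probability on the orthogonal group $O(m)$, define

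$$\bar g_s(Y)=m\int g_s(YO)\,dO,\qquad f_s=2\bar g_s-\bar g_{2s}.$$

These statistics have mean zero under the null. The key fact is that they are bounded: although (3) is unbounded, its average over rotations is not. Lemma 4.1 gives an explicit constant $K_0$ with $|f_s|\le K_0/s$ for $s\le1$.

We next turn $f_s$ into an exact CUSUM test. Choose $s,\eta\in(0,1)$ and an integer $k\ge2$. The set $J$ of multiples of $k$ in $\{1,\dots,n\}$ is reserved for estimating the scale:

$$\hat v=1+k\sum_{j\in J}f_s(Y_j)^2,\qquad\delta=\frac{K_0}{s\sqrt{\hat v}}.$$

Put $e_j=f_s(Y_j)/\sqrt{\hat v}$ for $j\notin J$, and $e_j=0$ for $j\in J$, so that $|e_j|\le\delta$. Let $W_j=\sum_{i\le j}e_i$ and $V_j=\sum_{i\le j}e_i^2$.

For a standard Brownian motion $B$, let $c$ solve $P(\sup_{[0,1]}|B|\ge c)=\alpha$. With $\lambda_l=(2l+1)\pi/(2c)$, define for $v<1$

$$U(x,v)=1-\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}\cos(\lambda_lx)\,e^{-\lambda_l^2(1-v)/2}.$$

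For $|x|\le c$ this is the classical series for $P(\sup_{u\le1-v}|x+B(u)|\ge c)$. In particular $U(0,0)=\alpha$. Starting from $\phi_0=\alpha$, compute

$$\phi_j=\phi_{j-1}+(1-\eta)\,U_x(W_{j-1},V_{j-1})\,e_j\tag{4}$$

for $j=1,\dots,n$, stopping as soon as one of the following conditions fails:

(a) $|W_{j-1}|<c$ and $V_{j-1}<1-\eta$;

(b) $\delta\,|U_x(W_{j-1},V_{j-1})|\le\min(\phi_{j-1},1-\phi_{j-1})$.

The test $\phi^E$ is the last value computed. When the innovations are not observed, residuals are used in their place.

The benchmark is the wild bootstrap test $\phi^{B}$, based on $S=\max_t|T^{-1/2}\sum_{u\le t}\zeta(\hat\Upsilon_u)|$. It rejects when $S$ exceeds the conditional $1-\alpha$ quantile of the same statistic with its summands multiplied by independent $\mathcal N(0,1)$ variables.

**Proposition 2.2.** *Consider a single relation $\operatorname{tr}(C\Sigma)=b$, with $m\ge m^*$.*

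*(i) Under A2, $\phi^E$ is exact for every $T$ and every choice of $s,\eta,k$.*

*(ii) Assume A0 and A1, and that $\sigma_\zeta^2(r)=\operatorname{Var}\zeta(G(r)\epsilon_1)$ is bounded away from zero. Let*

$$s,\eta\to0,\quad k\to\infty,\quad k/T\to0,\quad T^{1/2}s\eta^{5/2}\to\infty,\quad T^{1/2}s^{2\nu-1}\to0.\tag{5}$$

*If the relation holds for all $r$, then $\phi^E-\phi^{B}\to0$ in probability. The same is true under any sequence of alternatives contiguous to this null. If the relation fails on a set of positive measure, both tests tend to one in probability.*

The choice $s=T^{-1/2}\log^3T$, $\eta=1/\log T$, $k=[\log T]$ satisfies (5) whatever $\nu$. Part (ii) needs neither normality nor constant covariances within blocks. Thus exactness in the Gaussian case costs nothing to first order, in power or in robustness. The test $\phi^E$ is randomized, but the randomization is asymptotically irrelevant.

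Finally we consider unknown coefficients, for which Hirukawa and Raïssi (2020) report that the wild bootstrap fails after least squares estimation. Let $H_0^u$ state that, for some non zero $(a_1,\dots,a_d)$ and some $b$, we have $\sum_ia_i(\Sigma_j)_{ii}=b$ for all $j$.

**Proposition 2.3.** *Under A2 with $n\ge d+1$, a non trivial exact test of $H_0^u$ exists if and only if $m\ge\min(d,3)$. In that case there are exact tests whose power tends to one whenever $\Sigma_j=\Sigma(j/n)$, with $\Sigma(\cdot)$ as in A1, and the functions $1,\sigma_1^2,\dots,\sigma_d^2$ are linearly independent in $L^2(0,1)$.*

As in the remark on the Rademacher bootstrap that motivates this paper, exactness refers to observed innovations. With estimated VAR coefficients our positive guarantee is the asymptotic one of Proposition 2.2(ii). We do not settle whether exactness can then be retained, nor do we study the tuning of $\phi^E$ in small samples.

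## 3 Illustrations

### 3.1 Two variables

For the relation (1) we have $C=\operatorname{diag}(-a,1)$. Under the Gaussian null, the eigenvalues $\ell_1,\ell_2$ of $C\Sigma$ sum to $b$, and the third cumulant of $\zeta_t$ is $8(\ell_1^3+\ell_2^3)$. So $\zeta_t$ is symmetric if and only if $b=0$.

Nevertheless $m^*=1$ for all $a\ge0$ and all admissible $b$. The statistic (2) is then

$$\frac2s\left\{e^{-sb/2}\cos(\sqrt{sa}\,\Upsilon_{1t})-\cos(\sqrt s\,\Upsilon_{2t})\right\}.$$

For $a<0$ we have $m^*=2$. After rescaling, the hypothesis is $\sigma_1^2+\sigma_2^2=1$. If two dates share their covariance matrix, $\Upsilon_{1t}+\Upsilon_{2,t+1}$ is standard normal under the null. If the null also imposes zero correlation, so is $\Upsilon_{1t}+\Upsilon_{2t}$. The impossibility thus comes from combining a free correlation with date specific covariances.

### 3.2 Several variables

The table gives the required block length for hypotheses one might test on four regional price indexes, as in the application of Hirukawa and Raïssi (2020). Correlations are unrestricted.

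| Hypothesis | Block length |
|---|---|
| $\sigma_1^2=\sigma_2^2$, or all four variances equal | 1 |
| $\sigma_1^2=(\sigma_2^2+\sigma_3^2)/2$ | 2 |
| $\sigma_1^2+\sigma_2^2=\sigma_3^2+\sigma_4^2$ | 2 |
| $\sigma_1^2=(\sigma_2^2+\sigma_3^2+\sigma_4^2)/3$ | 3 |
| Some linear relation links the four variances | 3 |

With monthly data, covariances that are constant within quarters make every linear hypothesis exactly testable, however many regions are involved.

Imposing many restrictions need not lower the threshold to one. Let $B_1,\dots,B_h$ be a basis of $\mathcal C^\perp$. Then $\iota\ge2$ means that the numbers $x'B_ix$ determine $x\in\mathbb R^d$ up to sign. This is the phase retrieval property, which holds for generic matrices when $h\ge2d-1$ (Wang and Xu (2019)). So for $d\ge3$, a generic null with $2d-1$ free parameters per date has no non trivial exact test when $m=1$, although it imposes $(d-1)(d-2)/2$ restrictions per date.

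## 4 Proofs

Throughout, $K$ is a constant that may change from line to line. We write $E_\Sigma$ for expectation when the columns of $Y$ are iid $\mathcal N(0,\Sigma)$, and $z(Y)=\sum_{l\le m}\zeta(y_l)$.

**Lemma 4.1.** *For both (2) and (3):*

*(i) $|\bar g_s|\le2m(1+e^{-sb/2})/s$ in case (2), and $|\bar g_s|\le m(\|C\|/s+|b|)$ in case (3), where $\|C\|$ is the operator norm.*

*(ii) $E_\Sigma\bar g_s$ is a positive multiple of $\operatorname{tr}(C\Sigma)-b$, the multiple depending on $\Sigma$.*

*(iii) $|f_s(Y)-z(Y)|\le Ks^\beta(1+|Y|)^{2+2\beta}$ for $s\le1$ and $\beta\in[0,2]$.*

**Proof.** (i) Case (2) is immediate. In case (3), invariance of Haar measure lets us first average over rotations of the first three columns, so it suffices to take $m=3$. With $v$ uniform on the unit sphere of $\mathbb R^3$, the average is

$$E_v\left[\zeta(Yv)\exp\{-s(|Y|^2-|Yv|^2)\}\right].$$

Let $\lambda^2$ be the largest eigenvalue of $Y'Y$, with unit eigenvector $w$. Then $|\zeta(Yv)|\le\|C\|\lambda^2+|b|$, and

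$$|Y|^2-|Yv|^2=\operatorname{tr}\{Y'Y(I-vv')\}\ge\lambda^2\{1-(v'w)^2\}\ge\lambda^2(1-|v'w|).$$

By Archimedes' theorem, $|v'w|$ is uniform on $[0,1]$. The exponential therefore has mean at most $\min\{1,1/(s\lambda^2)\}$, which gives the bound.

(ii) Since $YO$ has the law of $Y$, we have $E_\Sigma\bar g_s=mE_\Sigma g_s$. In cases (2) and (3), $E_\Sigma g_s$ equals respectively

$$\frac2s\,e^{-s\operatorname{tr}(PP'\Sigma)/2}\left\{e^{s(\operatorname{tr}C\Sigma-b)/2}-1\right\}\qquad\text{and}\qquad\frac{\operatorname{tr}C\Sigma-b}{\det(I+2s\Sigma)}.$$

(iii) In both cases $g_s$ extends smoothly to $s=0$, and $|\partial_s^ig_s|\le K(1+|Y|)^{2+2i}$ for $s\in[0,2]$ and $i=0,2$. This is clear for (3). For (2), let $\Gamma(s)$ be the expression in braces. Then $g_s=2\int_0^1\Gamma'(us)\,du$, and every derivative of $x\mapsto\cos\sqrt x$ is bounded on $[0,\infty)$.

The value $g_0$ is $(\operatorname{tr}P'Y)^2-(\operatorname{tr}N'Y)^2-b$ in case (2), and $\zeta(y_3)$ in case (3). Since $\int(\operatorname{tr}MO)^2dO=|M|^2/m$, both give $\bar g_0=z$. The bound on $g_s$ proves the claim for $\beta=0$. Taylor's formula proves it for $\beta=2$, because the term linear in $s$ cancels in $f_s$. Other values of $\beta$ follow by taking geometric means. ∎

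For a Schwartz function $\psi$ on $\mathbb R^{d\times m}$, let $\check\psi$ be its inverse Fourier transform, normalized to send characteristic functions to densities. Put $\|\psi\|_W=\int|\check\psi|$. This norm is unchanged by invertible linear changes of variables. It is bounded on any family of functions that have a common compact support and uniformly bounded derivatives of each order. The next lemma is a localization argument of the kind used in spectral synthesis.

**Lemma 4.2.** *Let $\mathcal Z\subset\mathbb R^{d\times2}$ be the set of matrices of rank at most one. Let $u$ be a distribution supported in $\mathcal Z$, with $|u(\psi)|\le K\|\psi\|_W$ for all test functions $\psi$. If $\Psi\in C_c^\infty(\mathbb R^{d\times2}\setminus\{0\})$ and its gradient vanish on $\mathcal Z$, then $u(\Psi)=0$.*

**Proof.** Write $x,y$ for the two columns. By a partition of unity and a permutation of rows and columns, we may assume that $|x_1|\ge1/R$ and $|(x,y)|\le R$ on the support of $\Psi$.

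Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Choose $\varrho\in C_c^\infty(\mathbb R^d)$ equal to one on the ball of radius $R+1$. For $\varepsilon\in(0,1)$ put

$$\Psi_j(x,y)=\Psi(x,y)\,\chi\Big(\frac{y_1}{\varepsilon x_1}-j\Big)\,\varrho\Big(\frac{y-j\varepsilon x}{\varepsilon}\Big).$$

Only indices with $|j\varepsilon|\le R^2+1$ contribute, and there are $O(1/\varepsilon)$ of them. If the first two factors are non zero and $|y-xy_1/x_1|<\varepsilon$, then $|y-j\varepsilon x|\le(R+1)\varepsilon$, so the third factor is one. Hence $\sum_j\Psi_j=\Psi$ on a neighbourhood of $\mathcal Z$, and $u(\Psi)=\sum_ju(\Psi_j)$.

Make the linear substitution $y=j\varepsilon x+\varepsilon w$. Since $(x,j\varepsilon x)\in\mathcal Z$, Taylor's formula turns $\Psi_j$ into

$$\varepsilon^2\,\chi(w_1/x_1)\,\varrho(w)\int_0^1(1-t)\,\nabla_y^2\Psi(x,j\varepsilon x+t\varepsilon w)[w,w]\,dt.$$

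Apart from the factor $\varepsilon^2$, these functions of $(x,w)$ have a common compact support and derivatives bounded uniformly in $j$ and $\varepsilon$. Thus $\|\Psi_j\|_W\le K\varepsilon^2$ and $|u(\Psi)|\le K\varepsilon$. Let $\varepsilon\to0$. ∎

**Lemma 4.3.** *Let $m<m^*$, and let $f$ be bounded and measurable. If $E_\Sigma f=0$ on a non empty relatively open subset of $\mathcal H$, then $E_\Sigma f=0$ for all $\Sigma\succ0$.*

**Proof.** Here $m\le2$ and $m<\iota\le d$. Averaging over $O(m)$ does not change expectations, so we may assume that $f$ is invariant under $Y\mapsto YO$. Define the invariant tempered distribution $u(\psi)=\int f\check\psi$. It satisfies $|u(\psi)|\le\|f\|_\infty\|\psi\|_W$, and

$$E_\Sigma f=u\big(e^{-\operatorname{tr}(\Sigma\Xi\Xi')/2}\big),$$

where $\Xi\in\mathbb R^{d\times m}$ is the Fourier variable. We show that $u$ is supported at the origin.

*Step 1: functions annihilated by $u$.* Fix $\Sigma_0$ in the given open set and a basis $B_1,\dots,B_h$ of $\mathcal C^\perp$. Put

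$$\pi(M)=(\operatorname{tr}B_iM)_{i\le h},\qquad Q(\Xi)=\pi(\Xi\Xi'),\qquad\gamma(\Xi)=e^{-\operatorname{tr}(\Sigma_0\Xi\Xi')/2}.$$

The map $\theta\mapsto u(\gamma e^{-\theta'Q/2})$ is holomorphic on a tube $\{\theta\in\mathbb C^h:|\operatorname{Re}\theta|<\varepsilon\}$. It vanishes for small real $\theta$, hence on the whole tube. So $u(\gamma e^{it'Q})=0$ for all $t\in\mathbb R^h$. The Schwartz seminorms of $\gamma e^{it'Q}$ grow polynomially in $t$, so Fourier inversion gives

$$u\big(\gamma\cdot F\circ Q\big)=0\qquad\text{for all }F\in C_c^\infty(\mathbb R^h).\tag{6}$$

*Step 2: an embedding.* Let $\mathcal P_r$ and $\mathcal P_{\le r}$ be the sets of positive semidefinite matrices of rank $r$ and of rank at most $r$. A difference of two elements of $\mathcal P_{\le m}$ has $n_\pm\le m<\iota$. It therefore belongs to $\ker\pi=\mathcal C$ only if it is zero. Thus $\pi$ is injective on the closed cone $\mathcal P_{\le m}$, and it is proper there by homogeneity.

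For $1\le r\le m$, the tangent vectors to $\mathcal P_r$ have the form

$$\Xi D'+D\Xi'=\tfrac12\{(\Xi+D)(\Xi+D)'-(\Xi-D)(\Xi-D)'\},\qquad\Xi,D\in\mathbb R^{d\times r}.$$

These are again such differences, so $\pi$ is an immersion on $\mathcal P_r$. Consequently $\pi(\mathcal P_r)$ is a closed embedded submanifold of the open set $\mathbb R^h\setminus\pi(\mathcal P_{\le r-1})$. Every function in $C_c^\infty(\mathcal P_r)$ is then the restriction of $F\circ\pi$ for some $F\in C_c^\infty(\mathbb R^h\setminus\pi(\mathcal P_{\le r-1}))$.

On $d\times r$ matrices of rank $r$, the map $\Xi\mapsto\Xi\Xi'$ is a submersion onto $\mathcal P_r$ whose fibres are the $O(r)$ orbits. Smooth invariant functions of such $\Xi$ are therefore smooth functions on $\mathcal P_r$.

*Step 3: full rank.* Let $\psi$ be smooth, invariant and compactly supported in the set of matrices of rank $m$. Step 2 with $r=m$ gives $\psi=\gamma\cdot F\circ Q$ everywhere, so $u(\psi)=0$ by (6). Since $u$ is invariant, it vanishes on that set. For $m=1$, this shows that $u$ is supported at the origin.

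*Step 4: rank one when $m=2$.* By Step 3, $u$ is supported in $\mathcal Z$. Let $\psi\in C_c^\infty(\mathbb R^{d\times2}\setminus\{0\})$ be invariant. Every point of $\mathcal Z$ is a rotation of some $(x,0)$. Apply Step 2 with $r=1$ to the even function $x\mapsto(\psi/\gamma)(x,0)$. This gives $F\in C_c^\infty(\mathbb R^h\setminus\{0\})$ such that $\Psi=\psi-\gamma\cdot F\circ Q$ vanishes on $\mathcal Z$.

The function $\Psi$ is invariant. As $Q$ is proper and $Q(0)=0$, it has compact support away from the origin. From $\Psi(x,0)=0$ and $\Psi(x,y)=\Psi(x,-y)$, its gradient vanishes at each $(x,0)$, and hence on $\mathcal Z$. Lemma 4.2 and (6) give $u(\psi)=0$. Again $u$ is supported at the origin.

It follows that $f$ is almost everywhere a polynomial. Being bounded it is constant, and the constant is zero. ∎

**Proof of Proposition 2.1.** Suppose $m\ge m^*$. Choose $C\in\mathcal C$ attaining $\iota$, and let $b$ be the constant value of $\operatorname{tr}C\Sigma$ on $\mathcal H$. By Lemma 4.1(i) and (ii), $\alpha+\varepsilon\bar g_1(Y_1)$ is a non trivial exact test for small $\varepsilon>0$.

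Suppose $m<m^*$. The open set contains a product $\mathcal O_1\times\dots\times\mathcal O_n$ of relatively open subsets of $\mathcal H$. Fix $\Sigma_j\in\mathcal O_j$ for $j\ge2$, and apply Lemma 4.3 to $f(Y_1)=E(\phi\mid Y_1)-\alpha$. This shows that $\mathcal O_1$ may be replaced by the set of all positive definite matrices. Repeating the argument for each block, as in Landers and Rogge (1976), shows that $\phi$ is trivial. ∎

**Proof of Proposition 2.2.** (i) Condition on the blocks in $J$. Under the null the $e_j$ are then independent and centered, by Lemma 4.1(ii). Conditions (a) and (b) at step $j$ depend only on earlier steps, and (b) keeps $\phi_j$ in $[0,1]$. The stopped sequence is thus a bounded martingale, and $E\phi^E=\alpha$.

(ii) *Step 1: a deterministic bound.* The series for $U$ gives $U_v+U_{xx}/2=0$, and $|\partial_x^iU|\le K(1-v)^{-i/2}$ for $1\le i\le4$ and $v\in[0,1)$. Suppose that $\delta^2\le\eta/2$. Every step that is performed then has $V_j\le1-\eta/2$. Since $V_j-V_{j-1}=e_j^2$, the second order terms cancel in Taylor's formula, and

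$$\big|U(W_j,V_j)-U(W_{j-1},V_{j-1})-U_x(W_{j-1},V_{j-1})e_j\big|\le K\eta^{-3/2}|e_j|^3.$$

Summing, and using $\sum_{i\le j}|e_i|^3\le\delta V_j\le\delta$, we obtain

$$\big|\phi_j-\eta\alpha-(1-\eta)U(W_j,V_j)\big|\le K\delta\eta^{-3/2}.\tag{7}$$

While (a) holds we have $U\in[0,1]$, so that

$$\min(\phi_j,1-\phi_j)\ge\eta\min(\alpha,1-\alpha)-K\delta\eta^{-3/2}.$$

Also $\delta|U_x|\le K\delta\eta^{-1/2}$. Hence (a) implies (b) once $\delta\eta^{-5/2}$ is small enough.

*Step 2: residuals and bounded scores.* We have $\hat\Upsilon_t=\Upsilon_t-\Delta x_{t-1}$, where $x_{t-1}=(1,Z_{t-1}',\dots,Z_{t-p}')'$ and $\Delta=O_p(T^{-1/2})$. By stability, $E|x_t|^{4\nu}$ is bounded. Let $\hat Y_j$ be the residual blocks, and put $z_j=z(Y_j)$ and $\hat z_j=z(\hat Y_j)$.

Let $I$ be $J$, its complement or $\{1,\dots,n\}$, with cardinality $|I|$. Markov's inequality gives

$$|I|^{-1}\sum_{j\in I}(1+|\hat Y_j|)^{4\nu}=O_p(1),\qquad|I|^{-1}\sum_{j\in I}|\hat z_j^2-z_j^2|=o_p(1).$$

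Expand $\hat z_j-z_j$ and apply Doob's inequality to the martingale differences $x_{t-1}\Upsilon_t'$. This gives $\max_l|\sum_{j\in I,\,j\le l}(\hat z_j-z_j)|=O_p(1)$.

Now use Lemma 4.1(iii), with $\beta=2\nu-1$ for the sums, and with $\beta=2\nu-2$ and $\beta=0$ for the squares. By (5),

$$\max_l\Big|\sum_{j\in I,\,j\le l}\{f_s(\hat Y_j)-z_j\}\Big|=o_p(T^{1/2}),\qquad|I|^{-1}\sum_{j\in I}\big|f_s(\hat Y_j)^2-z_j^2\big|=o_p(1).\tag{8}$$

Put

$$\omega(r)=\sigma_\zeta^2(r)+m\{\operatorname{tr}C\Sigma(r)-b\}^2,\qquad\bar v=\int_0^1\omega,\qquad\tau(r)=\bar v^{-1}\int_0^r\omega.$$

The function $\tau$ is continuous and strictly increasing. The $z_j^2$ are independent with bounded moments of order $\nu$. Their means are $m\,\omega(j/n)+o(1)$, uniformly outside a bounded number of blocks. The law of large numbers and (8) give, in probability,

$$\hat v/T\to\bar v,\qquad\sup_r|V_{[nr]}-\tau(r)|\to0.\tag{9}$$

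In particular $\delta\eta^{-5/2}\to0$ in probability. Define

$$\kappa'=\min\{j:V_j\ge1-\eta\}\wedge n,\qquad\kappa=\min\{j:|W_j|\ge c\}\wedge\kappa'.$$

By (9), $\kappa'/n\to1$ and $V_{\kappa'}\to1$ in probability. By Step 1,

$$\phi^E=U(W_\kappa,V_\kappa)+o_p(1).$$

On the event $|W_\kappa|\ge c$ the overshoot is at most $\delta$, and $U(\pm c,\cdot)=1$. So on this event $\phi^E=1+o_p(1)$.

*Step 3: the null.* The $z_j$ are centered. By Kolmogorov's inequality, their partial sums over $J$ are uniformly $O_p(\sqrt{T/k})$. The invariance principle for independent arrays, with (8) and (9), yields

$$W_{[nr]}\Rightarrow B(\tau(r)),\qquad\max_j|W_j|=S/\sqrt{\bar v}+o_p(1).$$

Given the data, the bootstrap statistic has the law of $\max_t|B(T^{-1}\sum_{u\le t}\zeta(\hat\Upsilon_u)^2)|$. As in (9), these time changes converge uniformly to $\bar v\,\tau$. The bootstrap critical value therefore tends to $c\sqrt{\bar v}$.

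Fix $\varepsilon>0$. Since $\kappa'/n\to1$ and the limit process is continuous, $\max_{j\le\kappa'}|W_j|=\max_j|W_j|+o_p(1)$. On the event $\max_j|W_j|>c+\varepsilon$, both tests are thus $1+o_p(1)$. On the event $\max_j|W_j|<c-\varepsilon$, we have $\phi^B=o_p(1)$ and $\kappa=\kappa'$. On that event $U(W_\kappa,V_\kappa)$ is at most the probability that a Brownian motion leaves $(-\varepsilon,\varepsilon)$ within time $1-V_{\kappa'}$, which tends to zero.

The remaining event has limiting probability $P(|\sup_{[0,1]}|B|-c|\le\varepsilon)$, which vanishes as $\varepsilon\to0$. Hence $\phi^E-\phi^B\to0$ in probability. Convergence in probability carries over to contiguous sequences.

*Step 4: fixed alternatives.* There is $r<1$ with $\int_0^r\{\operatorname{tr}C\Sigma(u)-b\}\,du\ne0$. By (8) and the law of large numbers, $|W_{[nr]}|$ and $S$ tend to infinity in probability. Since $\kappa'/n\to1$, we have $|W_\kappa|\ge c$ with probability tending to one. The bootstrap critical value is still $O_p(1)$. So both tests tend to one. ∎

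**Proof of Proposition 2.3.** The hypothesis $H_0^u$ contains the hypothesis that $\operatorname{tr}\Sigma_j=1$ for all $j$, for which $m^*=\min(d,3)$. Necessity follows from Proposition 2.1.

For sufficiency we construct a bounded vector $F(Y)$ such that

$$E_\Sigma F=w(\Sigma)\,(1,\Sigma_{11},\dots,\Sigma_{dd})',\qquad w(\Sigma)>0.\tag{10}$$

If $m\ge3$, take as components the averages $\bar g_1$ of (3), with $\zeta(y)$ replaced in turn by $1$ and by the square of each coordinate of $y$. The computations of Lemma 4.1 show that they are bounded and satisfy (10) with $w=m/\det(I+2\Sigma)$.

The remaining case is $d=m=2$, which is within the scope of Wijsman's method. With $M=YY'$, an explicit choice is

$$F=e^{-\operatorname{tr}M/2}\,\big(2-\operatorname{tr}M+\det M,\ M_{11}-\det M,\ M_{22}-\det M\big)'.$$

Indeed, the exponential factor changes the covariance to $\tilde\Sigma=\Sigma(I+\Sigma)^{-1}$ and multiplies expectations by $1/\det(I+\Sigma)$. Under $\tilde\Sigma$ we have $EM=2\tilde\Sigma$ and $E\det M=2\det\tilde\Sigma$. For $2\times2$ matrices,

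$$1-\operatorname{tr}\tilde\Sigma+\det\tilde\Sigma=\det(I-\tilde\Sigma),\qquad\tilde\Sigma-(\det\tilde\Sigma)I=\det(I-\tilde\Sigma)\,\Sigma.$$

So (10) holds with $w=2/\det(I+\Sigma)^2$.

For $d+1$ distinct blocks, let $D$ be the determinant whose columns are their vectors $F$. By independence, $ED$ is the determinant of the mean vectors. It is zero under $H_0^u$, because these vectors are all orthogonal to $(-b,a_1,\dots,a_d)'$. It is not identically zero. Hence $\alpha+\varepsilon D$ is a non trivial exact test for small $\varepsilon>0$.

To obtain consistency, pair the blocks as $(1,2),(3,4),\dots$, and draw uniformly at random $L=[n/(2d+2)]$ disjoint ordered groups of $d+1$ pairs. In group $i$, let $D_i$ and $D_i^*$ be the determinants formed from the first and the second members of the pairs. Let $R$ be a known bound for $|D_iD_i^*|$. Following the randomization device of Schlag (2008), draw conditionally independent Bernoulli variables $\beta_i$ with success probabilities $(1+D_iD_i^*/R)/2$. Under $H_0^u$ they are iid with parameter $1/2$. The one sided randomized binomial test based on $\sum_i\beta_i$ is therefore exact.

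Under the stated alternative, put $\xi(r)=E_{\Sigma(r)}F$. This function is bounded and piecewise Lipschitz, and $\int\xi\xi'$ is positive definite by (10). Convergence of Riemann sums gives $E\beta_1\to\bar p$ and $E\beta_1\beta_2\to\bar p^2$, where

$$\bar p=\frac12+\frac1{2R}\int\det[\xi(r_0),\dots,\xi(r_d)]^2\,dr_0\cdots dr_d=\frac12+\frac{(d+1)!}{2R}\det\int_0^1\xi\xi'>\frac12.$$

The $\beta_i$ are exchangeable, so their average tends to $\bar p$ in probability. The power therefore tends to one. ∎
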